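# BALANCE IN TWO-STAGE BANDITS WITH TWO UNKNOWN ARMS

Claude

*Autonomous unpublished manuscript*

> Two Bernoulli arms, both unknown, are available for a known number $N$ of pulls. A success is worth $\beta<1$ in a sequential first stage of data-dependent length, and is worth 1 in a second stage confined to one arm. The prior is a product of beta densities with parameters at least 1, possibly multiplied by a positive Lipschitz function. We show that exactly optimal strategies are nearly balanced. On every history along which the estimated success rates stay away from 0 and 1, neither arm ends the first stage with more than $1/\log 2\approx1.44$ times as many pulls as the other, plus $O(\log N)$. The ratio $1/\log2$ does not depend on $\beta$, and at any smaller ratio the better known arm can be the only optimal choice. For a fixed prior and fixed $\beta$, a balanced strategy also comes within a constant of optimal, uniformly over regular random horizons.

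*Key words and phrases.* Two-stage bandit, adaptive allocation, balanced design, optimal stopping, regular discounting.

## 1. Introduction

In the two-stage bandit of Clayton and Witmer (1988), each of $N$ pulls is made on one of two arms. Given $\theta=(\theta_1,\theta_2)$, outcomes are independent, and a pull on arm $i$ succeeds with probability $\theta_i$. A strategy chooses arms sequentially until it ends the first stage, after a random number $K$ of pulls. It then selects one arm for the remaining $N-K$ pulls. The objective is to maximize the expectation of $\beta$ times the number of first-stage successes plus the number of second-stage successes, where $0\le\beta\le1$. In a clinical application the first stage is the trial and $N$ is the patient horizon.

Clayton and Witmer take $\theta_1$ to be known. Extending a theorem of Berry and Fristedt (1979), they prove that the known arm is not needed in the first stage when the horizon is regular. In a comparative trial, however, neither arm is known. One then wants to know how much better known an arm must be before it is no longer needed. This determines how far an optimal trial can depart from equal allocation.

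We let $\theta$ have a density proportional to
$$
g(\theta)\prod_{i=1}^2\theta_i^{a_i-1}(1-\theta_i)^{b_i-1},\qquad a_i,b_i\ge1, \tag{1.1}
$$
where $g$ is positive and Lipschitz on $[0,1]^2$. This includes independent beta priors ($g\equiv1$) and all positive Lipschitz joint densities. The *state* is $x=(a_1,b_1,a_2,b_2)$. A success on arm $i$ adds 1 to $a_i$, and a failure adds 1 to $b_i$. Put
$$
n_i=a_i+b_i,\qquad \mu_i=a_i/n_i,\qquad v_i=\mu_i(1-\mu_i).
$$
Thus $\mu_i$ estimates $\theta_i$, and the *weight* $n_i$ is the number of pulls on arm $i$ plus its prior weight.

Much work on two unknown treatments imposes sampling in pairs [Anscombe (1963), Chernoff and Petkau (1985), Simons (1986), Sokolova, Sokolov and Polson (2026)]. For normal responses, translation invariance separates allocation from stopping [Robbins and Siegmund (1974)]. This leads to the square-root allocation rule of Hayre (1979). Exact Gaussian solutions are available when first-stage responses carry no reward [Fudenberg, Strack and Strzalecki (2018), Liang, Mu and Syrgkanis (2022)].

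For Bernoulli responses, Qin and Russo (2024) determine the asymptotically efficient allocation for fixed $\theta_1\ne\theta_2$, where the first stage has length of order $\log N$. Wang, Ariu and Proutiere (2024) show that, with a fixed sample size, no design improves uniformly on the error exponent of equal allocation. Individual Bayes designs can be computed [Hardwick and Stout (1995)], and monotonicity results are available for $\beta=1$ [Berry (1972), Yu (2011)]. We know of no earlier bound on the imbalance of exactly optimal Bernoulli designs that holds along individual histories at every horizon.

Our main results give two such bounds for known $N$ and $\beta<1$, as long as the $\mu_i$ stay away from 0 and 1. An arm is not needed once its weight exceeds the other's by a factor of order $1/(1-\beta)$, however large $N$ is. When the weights are large compared with $\log N$, the factor $1/\log2$ suffices. Section 2 states these results, and Sections 3 and 4 complete their proofs. Section 5 shows that $1/\log2$ is sharp and treats random horizons.

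## 2. Balanced strategies

The horizon is known until Theorem 5.2. Let $V(x,r)$ be the maximal expected utility in state $x$ when $r$ pulls remain and the first stage is still open. Let $E$ denote expectation in state $x$, and let $P_i$ average a function of the state over the outcome of a pull on arm $i$. Then $V(x,0)=0$ and
$$
V(x,r+1)=\max_{i=1,2}\ \max\{(r+1)E\theta_i,\ \beta E\theta_i+P_iV(x,r)\}. \tag{2.1}
$$
We say that *stopping* is optimal, or that *arm $i$* is optimal, when a term of the first or second kind attains the maximum. By convention stopping is optimal when $r=0$. Randomization does not increase $V$.

We shall use the following bound for a beta variable $\vartheta$ with mean $\mu$ and weight $n$:
$$
P(|\vartheta-\mu|>t)\le2e^{-2nt^2}. \tag{2.2}
$$
It is the inequality of Hoeffding (1963) for the martingale of posterior means, whose $j$th increment has range $1/(n+j)$.

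Without discounting, optimal strategies need not be balanced.

**EXAMPLE 2.1.** Take $\beta=1$, $g\equiv1$, $\mu_1=3/4$, $\mu_2=1/4$, $n_2=n$, $n_1=n^2$ and $N=n^3$, with $n$ large. By (2.2), $NE(\theta_2-\theta_1)^+\to0$. An initial pull on arm 2 loses $1/2$, so it is worse than using arm 1 throughout. On the other hand, pulling arm 1 for $3n^2$ steps and then selecting the arm with the larger mean is strictly better than using arm 1 throughout. Thus arm 1 is the only optimal action, although $n_1/n_2=n$.

For $\beta<1$ the relevant threshold is as follows.

**DEFINITION 2.1.** For $0<\mu<1$ put $\kappa=\min(\mu,1-\mu)/\max(\mu,1-\mu)$. Let $e_\kappa$ be the function on $[0,\infty)$ that interpolates linearly between the values $e_\kappa(j\kappa)=(1+\kappa)^j$, $j=0,1,\ldots$. The *critical ratio* $\rho(\mu)$ is defined by $e_\kappa(1/\rho(\mu))=2$.

The function $\rho$ is continuous. Since $1+t\le e_\kappa(t)<e^t$ for $t>0$, we have $1\le\rho(\mu)<1/\log2$. Also $\rho(\mu)\to1/\log2$ as $\mu$ tends to 0 or 1. For example, $\rho(1/2)=1$, $\rho(2/3)=6/5$ and $\rho(3/4)=24/19$.

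**THEOREM 2.1.** *Assume (1.1), and let $\beta<1$, $0<\delta<1/2$ and $\eta>0$. There are constants $A=A(g)\ge2$ and $A'=A'(g,\beta,\delta,\eta)$ with the following property. Let $N\ge2$, and suppose that the state $x$ satisfies either*
$$
(1-\beta)\,n_1v_1v_2^2\ge An_2 \tag{2.3}
$$
*or*
$$
\delta\le\mu_2\le1-\delta,\qquad n_2\ge A'\log N,\qquad n_1\ge(\rho(\mu_2)+\eta)\,n_2. \tag{2.4}
$$
*Then, for every $r\le N$, stopping or arm 2 is optimal at $(x,r)$. The same holds with the arms interchanged.*

Let $\tau_N$ be an optimal strategy that breaks ties first in favor of stopping and then in favor of the arm with the smaller weight.

**THEOREM 2.2.** *Assume (1.1), and let $\beta<1$, $0<\delta<1/2$ and $N\ge2$. There are constants $C_1(g,\delta)$ and $C_2(g,\beta,\delta)$ with the following property. Consider any first-stage history along which $\mu_1$ and $\mu_2$ remain in $[\delta,1-\delta]$ and arm $i$ is pulled at least once. Let $j$ be the other arm. Then*
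$$
n_i\le\min\left\{\frac{C_1n_j}{1-\beta},\ \ \frac{n_j}{\log2}+C_2\log N\right\} \tag{2.5}
$$
*(a) at the end of the first stage, under every optimal strategy;*

*(b) at all times after the first pull on arm $i$, under $\tau_N$.*

Let $\mathcal B$ be the set of states satisfying (2.3) or (2.4). Both theorems rest on the next proposition, which is proved in Sections 3 and 4.

**PROPOSITION 2.1.** *The constants $A$ and $A'$ can be chosen so that the following holds. If $x\in\mathcal B$, $r+1\le N$ and arm 1 is optimal at $(x,r+1)$, then stopping is not optimal after either outcome of that pull.*

**PROOF OF THEOREM 2.1.** We use an interchange argument of the kind introduced by Bradt, Johnson and Karlin (1956). We claim:

$(*)$ If $x\in\mathcal B$, $r\le N$ and arm 1 is optimal at $(x,r)$, then it is also optimal to pull arm 2 and then, whatever the outcome, arm 1.

For $r=1$ the claim is vacuous, by Proposition 2.1. Assume it for $r-1$. Since $n_1v_1=a_1b_1/(a_1+b_1)$ increases in both $a_1$ and $b_1$, both states that can follow a pull on arm 1 belong to $\mathcal B$. Stopping is optimal at neither, so one of the arms is optimal at each. By the induction hypothesis, arm 2 is optimal at each. Hence it is optimal to pull arm 1 and then arm 2. Reversing these two pulls does not change the expected utility. This proves $(*)$ and the theorem. □

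**PROOF OF THEOREM 2.2.** Take $i=1$ and $\eta=1/\log2-\max_{[\delta,1-\delta]}\rho>0$. Write $\phi(n_2)$ for the right side of (2.5). If $C_1$ and $C_2$ are large, then $\mathcal B$ contains every state with $\mu_1,\mu_2\in[\delta,1-\delta]$ and $n_1\ge\phi(n_2)-1$. Indeed, the first term of the minimum gives (2.3). The second gives (2.4) when $n_2\ge A'\log N$, and (2.3) otherwise.

Part (b) follows because $\tau_N$ never pulls arm 1 in $\mathcal B$ and $\phi$ is increasing.

For (a), suppose that (2.5) fails at the end of the first stage. Let $x_0$ be the state just before the last pull on arm 1. Let $x_l$ be obtained by adding to $x_0$ the first $l$ subsequent outcomes on arm 2. All the $x_l$ belong to $\mathcal B$. Arm 1 is optimal at $x_0$, so by $(*)$ it is optimal at every $x_l$, with the horizon reduced by $l$. The final state follows the last $x_l$ by one pull on arm 1. By Proposition 2.1 stopping is not optimal there, a contradiction. □

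## 3. A bound that is free of the horizon

Put $\varepsilon=1-\beta$ and $\theta^*=\max(\theta_1,\theta_2)$. In this section $C$ denotes positive constants depending only on $g$. Let $E^\circ$ denote expectation with $g$ omitted from (1.1), and put $Z(x)=E^\circ g(\theta)$. For nonnegative variables, $E$ and $E^\circ$ agree within a factor $C$.

Fix one arm $d$ as the *default*. Call the other arm $c$, and put $\Delta=\theta_c-\theta_d$. For a strategy with horizon $r$, let $w$ be the number of pulls on arm $c$, with each first-stage pull counted as $\beta$. Its expected utility is $rE\theta_d+EF$, where
$$
F=w\Delta-\varepsilon K\theta_d.
$$
Define
$$
W=W(x,r)=V(x,r)-rE\theta_d,\qquad L=rE\Delta^+ .
$$
Then $0\le W\le L$, and $W=0$ exactly when it is optimal to stop and select arm $d$.

The quantity $r\Delta^+-F$ is a sum of $r$ nonnegative *regrets*: $\theta^*-\beta\theta_i$ for a first-stage pull on arm $i$, and $\theta^*-\theta_i$ for a second-stage pull. Under an optimal strategy the expected total regret is at most $L$, and $E(w\Delta)\ge0$. Therefore
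$$
\varepsilon E(K\theta^*)\le L,\quad E\{K_2(\theta^*-\beta\theta_2)\}\le L,\quad E|F|\le2L,\quad E(w|\Delta|)\le2L, \tag{3.1}
$$
where $K_2$ is the number of first-stage pulls on arm 2.

**LEMMA 3.1.** *We have $0\le W(x,r+1)-W(x,r)\le E\Delta^+$. If arm 1 is optimal at $(x,r+1)$, then*
$$
P_1W(x,r)-W(x,r)\ge\varepsilon\max_iE\theta_i. \tag{3.2}
$$

**PROOF.** Omitting the last pull of a strategy reduces $F$ by at most $\Delta^+$. Conversely, an optimal strategy may be taken to select the arm with the larger posterior mean. Adding one second-stage pull then gives $V(x,r+1)\ge V(x,r)+\max_iE\theta_i$. This proves the first assertion and, with (2.1), the second. □

We next describe how a strategy designed for one state can be run in a neighboring state. Fix an arm and an outcome on it, which we call *marked*. Let $G_s,G_t,G_h$ be independent standard gamma variables with the indicated shapes, and put
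$$
\vartheta=\frac{G_s}{G_s+G_t},\quad \vartheta'=\frac{G_s+G_h}{G_s+G_t+G_h},\quad B=\frac{G_h}{G_s+G_t+G_h},\quad \xi=\frac{G_h}{G_s+G_h}.
$$
Then $\vartheta\sim\mathrm{Beta}(s,t)$ is independent of $B\sim\mathrm{Beta}(h,s+t)$, and $\vartheta'\sim\mathrm{Beta}(s+h,t)$ is independent of $\xi\sim\mathrm{Beta}(h,s)$. Moreover $B=\xi\vartheta'$ and
$$
\vartheta'-\vartheta=B(1-\vartheta)=\vartheta'(1-\vartheta')\frac{\xi}{1-\xi\vartheta'}. \tag{3.3}
$$

*Conversion.* Suppose that the true probability of a marked outcome is $\vartheta$. Draw $B$ once, and report each unmarked outcome as marked with probability $B$. The reported outcomes are Bernoulli with rate $\vartheta'$.

*Deletion.* Suppose that the true probability is $\vartheta'$. Draw $\xi$ once, and delete each marked outcome with probability $\xi$, repeating the pull. The reported outcomes are Bernoulli with rate $\vartheta$. Given the gamma variables and the reported outcomes, the mean number of deleted pulls per reported pull is $B/(1-B)$.

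In either case we feed the reported first-stage outcomes to the given strategy. Symbols such as $\theta,w,K,F$ refer to this simulated run, and tildes refer to the true one. Under $E^\circ$, the simulated rates and run are jointly independent of $\xi$ in conversion, and of $B$ in deletion. Both procedures are legitimate randomized strategies under (1.1), since the auxiliary draw is independent of $\tilde\theta$.

The next lemma says that half the value of perfect information can be obtained at a cost governed by $n_2$.

**LEMMA 3.2.** *If $b_1\ge2$, then $L\le2W+Cn_2/(1-\mu_1)$.*

**PROOF.** We use Wald's (1947) test for double dichotomies. Pull the arms in pairs until one leads by $H$ successes, and select that arm. Let $T$ be the number of pulls required and $J$ the number of discordant pairs. Put $\psi=\operatorname{logit}\theta_2-\operatorname{logit}\theta_1$. Given $\theta$, the gambler's ruin formulas show that the error probability is at most $e^{-H|\psi|}$ and that
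$$
E(J\mid\theta)=H\frac{\tanh(H|\psi|/2)}{\tanh(|\psi|/2)}\le\min\{H^2,\ H+2H/|\psi|\}. \tag{3.4}
$$
Whether or not the test finishes within the horizon, its $F$ is at least $r\Delta I\{c\text{ selected}\}-\theta^*T$. Hence
$$
W\ge L-rE(|\Delta|e^{-H|\psi|})-E(\theta^*T). \tag{3.5}
$$

For a state $z$, let $f_z$ be the density of $\psi$ under the product of beta laws, and let $\ell_z=(\log f_z)'$. In terms of the parameters of $z$, differentiation of the convolution gives $\ell_z(\psi)=E^\circ_z(a_2-n_2\theta_2\mid\psi)$. Consequently
$$
|\ell_z|\le n_2,\qquad E_z^\circ\ell_z(\psi)^2\le n_2/4,\qquad -n_2/4\le\ell_z'\le0. \tag{3.6}
$$
The lower bound on $\ell_z'$ follows from a second differentiation. The upper bound holds because a convolution of log-concave densities is log-concave. Given $\psi=0$, the common rate is $\mathrm{Beta}(a_1+a_2,b_1+b_2)$. Therefore $\ell_z(0)=(a_2b_1-a_1b_2)/(n_1+n_2)$, which is 1-Lipschitz in each parameter.

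Let $x'=x+(\frac12,\frac12,\frac12,\frac12)$, $x''=x-(0,1,0,0)$ and $\lambda=|\ell_{x''}(0)|+3+\sqrt{n_2}$. Then $|\ell_{x'}(0)|\le\lambda-1$. By (3.6), $f=f_{x'}$ satisfies
$$
f(\psi)\ge e^{-2}f(0)\ \text{ for }|\psi|\le1/\lambda,\qquad f(\psi)\le f(0)e^{(\lambda-1)|\psi|}\ \text{ for all }\psi.
$$
Now $\theta_2-\theta_1=2U\sinh(\psi/2)$, where $U=\{\theta_1(1-\theta_1)\theta_2(1-\theta_2)\}^{1/2}$, and weighting by $U$ changes $x$ to $x'$. Thus
$$
E^\circ\Delta^+\ge\frac{f(0)E^\circ U}{2e^2\lambda^2},\qquad E^\circ(|\Delta|e^{-H|\psi|})\le\frac{2f(0)E^\circ U}{(H-\lambda)^2}\quad(H>\lambda).
$$
We may therefore choose an integer $H\le C\lambda$ for which the middle term of (3.5) is at most $L/2$.

It remains to bound the last term. A pair is discordant with probability $\theta_1(1-\theta_2)+\theta_2(1-\theta_1)\ge\theta^*(1-\theta_1)$. Hence
$$
E^\circ(\theta^*T)\le2E^\circ\frac{J}{1-\theta_1}=2\,\frac{n_1-1}{b_1-1}E^\circ_{x''}J\le\frac{4}{1-\mu_1}E^\circ_{x''}J.
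$$
Put $Y=|\ell_{x''}(\psi)|+3+\sqrt{n_2}$. By (3.6), $\lambda\le Y+n_2|\psi|/4$ and $H\le Cn_2$. If $\lambda\le2Y$, the first bound in (3.4) is at most $CY^2$. Otherwise $\lambda\le n_2|\psi|/2$, and the second bound is at most $Cn_2$. Since $E^\circ_{x''}Y^2\le Cn_2$, we obtain $E^\circ_{x''}J\le Cn_2$. □

For an optimal strategy define $S=E\{\theta_2(1-\theta_2)w\}$. This measures the slope of $W$ with respect to the difference between the arms. The next bound plays the role of the smooth-fit condition of continuous stopping problems [Chernoff (1961)].

**LEMMA 3.3.** *If $b_1\ge2$, then for either default, every horizon and every optimal strategy,*
$$
S+L\le\frac{Cn_2}{v_2^2}\left(W+\frac1{1-\mu_1}\right).
$$

**PROOF.** We may assume $r\ge1$. Mark the outcome on arm 2 that favors arm $c$: success if $c=2$, and failure if $d=2$. Let $s\ge n_2v_2$ be its parameter, $\vartheta$ its probability, and $x^+$ the state after it occurs. Pull arm 2, and stop with the default unless the marked outcome occurs. This shows that $W\ge-1+v_2W(x^+,r-1)/C$, so
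$$
W(x^+,r-1)\le C(1+W)/v_2. \tag{3.7}
$$

From $(x^+,r-1)$, run the optimal strategy for $(x,r)$ by deletion with $h=1$. Let $M$ be the number of pulls that would be deleted in the complete run. We have $\tilde\Delta=\Delta+B(1-\vartheta)$ and $\tilde\theta_d\le\theta_d$. Evaluated at the true rates, the $r$ simulated pulls would thus contribute at least $F+B(1-\vartheta)w$ to $\tilde F$. Each deleted pull contributes $\beta\tilde\theta_2-\tilde\theta_d\ge-(\theta^*-\beta\theta_2)$. At most $1+\min(M,r)$ simulated pulls fall beyond the true horizon, and each would have contributed at most $\tilde\Delta^+$. Hence
$$
\tilde F\ge F+B(1-\vartheta)w-M(\theta^*-\beta\theta_2)-\min(M,r)\tilde\Delta^+-1.
$$

Multiply by $g(\tilde\theta)$ and apply $E^\circ$. Since $E^\circ\{g(\theta)F\}\ge0$ and $|g(\tilde\theta)-g(\theta)|\le CB$, the independence of $B$ and (3.1) give
$$
E^\circ\{g(\tilde\theta)F\}\ge-\frac{CL}{n_2},\qquad E^\circ\{B(1-\vartheta)w\}\ge\frac{S}{Cn_2},\qquad E^\circ\{M(\theta^*-\beta\theta_2)\}\le\frac{CL}{n_2}.
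$$
The last bound uses $E^\circ\{B/(1-B)\}=1/(n_2-1)$.

Given the rates and $B$, the mean of $\min(M,r)$ is at most $r\min\{1,B/(1-B)\}\le2rB\le2r\xi$. Since $\xi$ is independent of $\tilde\theta$,
$$
E^\circ\{\min(M,r)\tilde\Delta^+\}\le\frac{2r}{s+1}E^\circ\tilde\Delta^+=\frac{2rn_2}{s(s+1)}E^\circ(\vartheta\Delta^+)\le\frac{CL}{n_2v_2^2}.
$$
Finally, $E^\circ\{g(\tilde\theta)\tilde F\}\le Z(x^+)W(x^+,r-1)$. Comparison with (3.7) gives $S\le Cv_2^{-2}\{n_2(1+W)+L\}$. Now apply Lemma 3.2. □

**PROOF OF PROPOSITION 2.1 UNDER (2.3).** Here $\min(a_1,b_1)\ge n_1v_1\ge2$. Suppose that, after one outcome on arm 1, it is optimal to stop and select some arm. Take that arm as the default. Mark the other outcome. Let $s$ be its parameter in $x$, $\pi$ its predictive probability, and $y$ the resulting state. All values below have horizon $r$, and $S$ and $L$ refer to $y$.

By (3.2), $\pi W(y)-W(x)\ge\varepsilon E\theta_1$. Since $W(x)\ge0$,
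$$
W(y)-W(x)\ge\max\{\varepsilon E\theta_1/\pi,\ (1-\pi)W(y)\}.
$$
The numbers $E\theta_1$, $\pi$ and $1-\pi$ are within a factor $C$ of $\mu_1$, $s/n_1$ and $1-s/n_1$. Also $s(1-s/n_1)=n_1v_1=a_1(1-\mu_1)$. Therefore
$$
s\{W(y)-W(x)\}\ge\frac{\varepsilon n_1v_1}{C}\left(W(y)+\frac1{1-\mu_1}\right). \tag{3.8}
$$

For an upper bound, run the optimal strategy for $y$ from $x$ by conversion. By (3.3), $D=|\tilde\theta_1-\theta_1|$ is at most $\theta_1(1-\theta_1)\xi/(1-\xi)$, and $E^\circ\{\xi/(1-\xi)\}=1/(s-1)$. Also $\tilde F\ge F-D(w+\varepsilon K)$. Using (3.1) and $\theta_1(1-\theta_1)\le\theta_2(1-\theta_2)+|\Delta|$, we get
$$
Z(x)W(x)\ge Z(y)W(y)-CE^\circ\{D(|F|+w+\varepsilon K)\}\ge Z(y)W(y)-C(S+L)/s.
$$
Since $|Z(y)-Z(x)|\le C/s$ and $W(y)\le L$, the left side of (3.8) is at most $C(S+L)$. Apply Lemma 3.3 at $y$, where $1-\mu_1$ is at least half its value at $x$. This yields $\varepsilon n_1v_1v_2^2\le Cn_2$, which contradicts (2.3) if $A>C$. □

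## 4. The critical ratio

Fix $g$, $\beta<1$ and a default $d$. Consider states $x_k$ and horizons $r_k\ge1$ such that
$$
\frac{n_2}{\log(r_k+1)}\to\infty,\qquad \frac{n_1}{n_2}\to R\in[1,\infty),\qquad \mu_1,\mu_2\to\mu\in(0,1). \tag{4.1}
$$
We pass to a local limit near the stopping region, as in the blow-up method for free boundaries [Caffarelli (1977)]. The essential fact is that the four state variables reduce to one. For $u\in\mathbb R^4$ put
$$
\Lambda u=\pm\left[\{(1-\mu)u_3-\mu u_4\}-\{(1-\mu)u_1-\mu u_2\}/R\right],
$$
with the plus sign when $c=2$. This is the limit of $n_2$ times the change in $\mu_c-\mu_d$ when $u$ is added to $x_k$.

**LEMMA 4.1.** *Assume (4.1), and suppose that $W(x_k+u_0,r_k)$ is bounded for some $u_0$. Then there is a nonnegative, nondecreasing, convex function $\Phi$ on $\mathbb R$ such that, along a subsequence,*
$$
W(x_k+u,r_k)\to\varepsilon\mu\,\Phi(\Lambda u),\qquad W(x_k+u,r_k-1)\to\varepsilon\mu\,\Phi(\Lambda u)
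$$
*for every $u\in\mathbb R^4$.*

**PROOF.** All estimates are uniform for $u$ in a bounded set, and constants may now depend on $\beta$, $\mu$ and $R$. Write $W_k(u)=W(x_k+u,r_k)$ and $\omega=1+W_k(u)$. Fix an optimal strategy at $z=x_k+u$.

By (2.2) and (4.1), both $\theta_i$ are within $o(1)$ of $\mu$ outside an event of probability $o(1/r_k)$. Since $w$, $K$ and $|F|$ are at most $r_k$, that event contributes $o(1)$ to their expectations. Lemma 3.3 now gives $Ew\le Cn_2\omega$, and hence $E(w|\Delta|)=o(n_2\omega)$. As $\varepsilon E(K\theta_d)\le E(w\Delta)$, we conclude that
$$
0\le m_k(u):=Ew/n_2\le C\omega,\qquad EK+E|F|=o(n_2\omega). \tag{4.2}
$$

Let $\mathbf e$ be a coordinate vector and $0<|h|\le1$. Run this strategy from $z+h\mathbf e$ with the same horizon, by deletion if $h>0$ and by conversion if $h<0$. Put $D=|\tilde\Delta-\Delta|$. Condition on the simulated rates and run. By (3.3), the first two moments of $D$ are then $O(1/n_2)$ and $O(1/n_2^2)$. Outside the exceptional event, (3.3) also shows that the conditional mean of $\tilde\Delta-\Delta$ is $(h\Lambda\mathbf e+o(1))/n_2$.

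The number $M$ of deleted pulls has mean $O(EK/n_2)=o(\omega)$. Each deleted pull costs at most 1 and displaces at most one simulated pull. Hence
$$
\tilde F\ge F+w(\tilde\Delta-\Delta)-KD-2M.
$$
The ratio of $g(\tilde\theta)/Z(z+h\mathbf e)$ to $g(\theta)/Z(z)$ is $1+O(D+1/n_2)$. Taking expectations and using (4.2), we obtain
$$
W_k(u+h\mathbf e)\ge W_k(u)+h\,m_k(u)\,\Lambda\mathbf e-o(\omega). \tag{4.3}
$$

For $|h|$ below a fixed constant and $k$ large, (4.3) gives $1+W_k(u+h\mathbf e)\ge\{1+W_k(u)\}/2$. A bounded number of such steps leads from $u$ to $u_0$, so the $W_k$ are locally uniformly bounded. Then (4.3) gives $|W_k(u)-W_k(u')|\le C|u-u'|+o(1)$ on bounded sets. By the Arzelà–Ascoli argument, a subsequence converges locally uniformly to a locally Lipschitz function $\Psi\ge0$.

For each $u$, let $m\ge0$ be a limit point of $m_k(u)$. Then
$$
\Psi(u+h\mathbf e)\ge\Psi(u)+hm\,\Lambda\mathbf e \tag{4.4}
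$$
for all four coordinate vectors and all $|h|\le1$. Wherever $\Psi$ is differentiable, its differential is therefore a multiple of $\Lambda$. This holds almost everywhere, so $\Psi$ is constant along the kernel of $\Lambda$. Write $\Psi(u)=\varepsilon\mu\Phi(\Lambda u)$. By (4.4), the continuous function $\Phi$ has at every point a local supporting line of nonnegative slope. Hence it is convex and nondecreasing. The assertion for $r_k-1$ follows from Lemma 3.1, because $E\Delta^+\to0$. □

Let $p=\mu$ if $c=2$ and $p=1-\mu$ if $d=2$, and put $q=1-p$. In the limit the operators $P_1$ and $P_2$ become
$$
T_1\Phi(t)=p\Phi(t-q/R)+q\Phi(t+p/R),\qquad T_2\Phi(t)=p\Phi(t+q)+q\Phi(t-p).
$$
The value of pulling arm $i$, in excess of $r_kE\theta_d$, is $\beta E\theta_i-E\theta_d+P_iW(x_k+u,r_k-1)$. This converges to $\varepsilon\mu\{T_i\Phi(\Lambda u)-1\}$. Thus (2.1) implies
$$
T_i\Phi-\Phi\le1\quad\text{on }\mathbb R,\qquad i=1,2. \tag{4.5}
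$$
The critical ratio comes from the following inequality.

**LEMMA 4.2.** *If $R\ge1$, $\Phi$ is convex and $T_2\Phi-\Phi\le1$ everywhere, then $T_1\Phi-\Phi\le e_\kappa(1/R)-1$ everywhere.*

**PROOF.** Reflection interchanges $p$ and $q$, so assume $p\ge q$. Then $\kappa=q/p$ and $1+\kappa=1/p$. By translation it is enough to consider $t=0$. Subtract an affine function so that $\Phi(0)=\Phi(-q/R)=0$. Then $\Phi\ge0$ to the left of $-q/R$, and we must show that $1+q\Phi(p/R)\le e_\kappa(1/R)$.

Put $y_j=p/R-jq$, and choose $J$ so that $0\le y_J<q$. For $j\ge1$ we have $y_j-p\le-q/R$. The hypothesis at $y_j$ therefore gives $p\Phi(y_{j-1})\le1+\Phi(y_j)$, or
$$
1+q\Phi(y_{j-1})\le(1+\kappa)\{1+q\Phi(y_j)\}.
$$
The hypothesis at 0 gives $p\Phi(q)\le1$. By convexity, $q\Phi(y_J)\le y_J/p=1/R-J\kappa$. Hence
$$
1+q\Phi(y_0)\le(1+\kappa)^J(1+1/R-J\kappa)=e_\kappa(1/R).\qquad\square
$$

**PROOF OF PROPOSITION 2.1 UNDER (2.4).** Suppose that no $A'$ works, and take a counterexample $(x_k,r_k+1)$ for each $A'=k$. By (3.2), $r_k\ge1$. By (2.4), $n_2/\log(r_k+1)\to\infty$. Pass to a subsequence along which $\mu_2\to\mu$, $\mu_1$ converges, and $W(x_k+u_0,r_k)=0$ for a fixed default and a fixed coordinate vector $u_0$.

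The left side of (3.2) is the same for both defaults, and it is at most $L$ for each. If $\mu_1$ had a limit other than $\mu$, one of the two values of $L$ would tend to 0, by (2.2). This would contradict (3.2), so $\mu_1\to\mu$.

The part of the proposition already proved shows that $n_1/n_2$ is bounded. We may thus assume (4.1), with $R\ge\rho(\mu)+\eta$. Lemma 4.1 and (3.2) give $T_1\Phi(0)-\Phi(0)\ge1$. But (4.5) and Lemma 4.2 give $T_1\Phi(0)-\Phi(0)\le e_\kappa(1/R)-1<1$, a contradiction. □

## 5. Sharpness and random horizons

A normal approximation would suggest that, when the means are close and the weights are large, the less known arm is always preferred. This is false for dichotomous responses.

**THEOREM 5.1.** *Let $\beta<1$, let $\mu=1-1/j$ for an integer $j\ge3$, and let $1\le R<\rho(\mu)$. There is a sequence of independent beta priors and known horizons $N$, with $\mu_1,\mu_2\to\mu$, $n_1/n_2\to R$ and $n_2/\log N\to\infty$, for which pulling arm 1 is the only optimal initial action.*

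Thus $\rho(\mu)$ is exact in (2.4) at these values of $\mu$. Letting $j\to\infty$ shows that $1/\log2$ cannot be replaced in Theorem 2.2(b) by a smaller number valid for every $\delta$.

**PROOF.** Take $d=1$, so that $p=\mu$ and $q=1/j$. Let $n_2=k$, $\mu_2=\mu$, $n_1=Rk$ and $r_k=k^2$. If $\mu_1=\mu$, one pull on arm 2 shows that $W\ge-1+(r_k-1)pq/(k+1)\to\infty$. If $\mu_1=\mu+k^{-1/4}$, then $W\le L\to0$ by (2.2). By continuity, for large $k$ an intermediate value of $\mu_1$ gives a state $x_k$ with $W(x_k,r_k)=1$. Apply Lemma 4.1, and restrict attention to its subsequence.

Suppose that, for each fixed $u$, arm 1 is the only optimal action at $(x_k+u,r_k)$ for just finitely many $k$. Stopping with arm 2 is not optimal there for large $k$, since $w=k^2$ would contradict (4.2). Hence (2.1) gives
$$
\Phi=\max\{0,\ T_2\Phi-1\}.
$$
The function $\Phi$ is not identically 0. It has a finite limit at $-\infty$, so this equation shows that it is not positive everywhere. Translate it so that its zero set is $(-\infty,0]$. Then
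$$
1+\Phi(t)=p\Phi(t+q)+q\Phi(t-p),\qquad t\ge0. \tag{5.1}
$$

We claim that $\Phi$ is linear between consecutive multiples of $q$. Fix $0<y<1$, and for integers $i$ put
$$
\chi(i)=(1-y)\Phi(iq)+y\Phi((i+1)q)-\Phi((i+y)q)\ge0.
$$
Then $\chi(i)=0$ for $i<0$. Since $p=(j-1)q$, (5.1) gives $\chi(i)=p\chi(i+1)+q\chi(i-j+1)$ for $i\ge0$.

Moreover $\chi\le1/p$. To see this, take $t=iq\ge0$. The chord of $\Phi$ over $[t-p,t+q]$, minus $\Phi$, is concave and equals 0 at $t-p$ and 1 at $t$. It is therefore at most $1/p$ on $[t,t+q]$, and the chord over this shorter interval lies below the longer one.

A random walk with steps $1$ and $1-j$, taken with probabilities $p$ and $q$, has mean zero and so reaches the negative integers almost surely. Optional stopping gives $\chi\equiv0$, proving the claim.

For $0\le t\le p$ the last term of (5.1) vanishes, so $1+q\Phi(iq)=p^{-i}$ for $0\le i\le j$. By the claim, $1+q\Phi(t)=e_\kappa(t/p)$ on $[0,p]$. Consequently
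$$
T_1\Phi(0)-\Phi(0)=e_\kappa(1/R)-1>1,
$$
contrary to (4.5). Hence some $u$ supplies the required sequence $x_k+u$. □

Now let $N$ be independent of $\theta$ and of the outcomes, with finite mean $m$. Put $\alpha_i=P(N\ge i)$ and $\gamma_i=\sum_{l\ge i}\alpha_l$, so that $\alpha_1=1$ and $\gamma_1=m$. Following Berry and Fristedt (1979), call the horizon *regular* if $\gamma_i\gamma_{i+2}\le\gamma_{i+1}^2$ for all $i$. The interchange in Section 2 is no longer exact, but balanced strategies lose little.

**THEOREM 5.2.** *Assume (1.1), and let $\beta<1$ and $n=\lceil m\rceil$. Follow $\tau_n$, and use the arm it selects for all later pulls. For every regular horizon with mean $m$, the expected utility is within $C/(1-\beta)^2$ of the maximum, where $C$ depends only on the prior.*

**PROOF.** Let $\mathcal R$ and $\mathcal R_n$ denote expected total regret under the random horizon and the known horizon $n$. Let $d_i$ be the expected regret of pull $i$ under $\tau_n$. It has a constant value $d_\infty$ for $i>n$. Also $d_i\ge d_\infty$ for all $i$, since the selected arm has the larger posterior mean. Hence
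$$
\mathcal R(\tau_n)=\sum_{i\le n}\alpha_i(d_i-d_\infty)+md_\infty\le\mathcal R_n(\tau_n).
$$

Let $\tau$ be optimal for the random horizon. Such a strategy exists by compactness, since $\sum\alpha_i<\infty$. Let $K$ be its first-stage length, and put $J=\min(K,\lceil n/2\rceil)$. Regularity makes $\alpha_i/\gamma_i$ nondecreasing while $\gamma_i>0$, so $\alpha_i\ge\gamma_i/m\ge1-(i-1)/m$. We also have $\gamma_{K+1}\ge(n-K)^+-1$ and $\min(K,n)\le2J$. Each regret is at most $\theta^*$. Therefore
$$
\mathcal R(\tau_n)-\mathcal R(\tau)\le\mathcal R_n(\tau)-\mathcal R(\tau)\le1+2E(\theta^*J^2)/m. \tag{5.2}
$$

Consider the following test. Pull the arms in pairs. Give a point to the successful arm, tossing a fair coin if both succeed. Select the first arm to lead by $H=\lceil m^{1/3}\rceil$ points. A pair produces a point with probability between $\theta^*$ and $2\theta^*$. With $y=|\theta_1-\theta_2|/\theta^*$, the gambler's ruin formulas bound the regret of this test, given $\theta$ and whenever it is started, by
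$$
h(y)=2\min(H^2,2H/y)+mye^{-Hy}.
$$
The prior density is bounded, and on each side of the diagonal the area element is $\theta^*\,d\theta^*\,dy$. Thus
$$
E\{h(y)^2/\theta^*\}\le C\int_0^1h(y)^2\,dy\le C(H^3+m^2/H^3)\le Cm.
$$

Let $\mathcal F_t$ be the history after $t$ pulls. For $i\le J$ we have $\alpha_i\ge1/2$, and the regret of pull $i$ is at least $\varepsilon\theta^*$. On $\{J>t\}$, continuing with $\tau$ is at least as good as starting the test. Hence, on that event,
$$
\tfrac12\varepsilon E\{\theta^*(J-t)\mid\mathcal F_t\}\le E\{h(y)\mid\mathcal F_t\}.
$$
Summing over $t$ gives $\varepsilon E(\theta^*J^2)\le4E\{Jh(y)\}$. By the Cauchy–Schwarz inequality,
$$
E(\theta^*J^2)\le16\varepsilon^{-2}E\{h(y)^2/\theta^*\}\le Cm/\varepsilon^2.
$$
Substitute this in (5.2). □

Theorem 5.2 is a counterpart, for two unknown arms, of Clayton and Witmer's conjecture that a regular horizon may be replaced by its mean at little cost.

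## 6. Discussion

Adaptive allocation is often advocated because it can give most trial patients the better treatment. Theorem 2.2 limits how far an optimal trial goes in this direction once first-stage successes are discounted at all. Under its assumptions, for fixed $\beta<1$, a trial that runs much longer than $\log N$ ends with a split no more uneven than about $59:41$. By Theorem 2.1, when the weights are that large and the success rates are near $1/2$, even a small proportional excess makes the better known arm unnecessary. The value of $\beta$ affects how large the weights must be for these limits to apply, but not the limits themselves.

For trials whose length is of order $\log N$, the informative bound is the first one in (2.5). We have not tried to make its constant small. The constant $A'$ is obtained by compactness and is not explicit. We have proved that $\rho(\mu)$ is exact only at $\mu=1-1/j$. It remains open whether exactly optimal strategies for regular random horizons satisfy a bound of the form $n_i\le C(n_j+\log m)$, and what replaces these results when there are three or more arms.

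## REFERENCES

ANSCOMBE, F. J. (1963). Sequential medical trials. *J. Amer. Statist. Assoc.* **58** 365–383.

BERRY, D. A. (1972). A Bernoulli two-armed bandit. *Ann. Math. Statist.* **43** 871–897.

BERRY, D. A. and FRISTEDT, B. (1979). Bernoulli one-armed bandits—arbitrary discount sequences. *Ann. Statist.* **7** 1086–1105.

BRADT, R. N., JOHNSON, S. M. and KARLIN, S. (1956). On sequential designs for maximizing the sum of $n$ observations. *Ann. Math. Statist.* **27** 1060–1074.

CAFFARELLI, L. A. (1977). The regularity of free boundaries in higher dimensions. *Acta Math.* **139** 155–184.

CHERNOFF, H. (1961). Sequential tests for the mean of a normal distribution. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* **1** 79–91.

CHERNOFF, H. and PETKAU, A. J. (1985). Sequential medical trials with ethical cost. In *Proc. of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer* **2** 521–537. Wadsworth, Monterey, Calif.

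CLAYTON, M. K. and WITMER, J. A. (1988). Two-stage bandits. *Ann. Statist.* **16** 887–894.

FUDENBERG, D., STRACK, P. and STRZALECKI, T. (2018). Speed, accuracy, and the optimal timing of choices. *Amer. Econom. Rev.* **108** 3651–3684.

HARDWICK, J. P. and STOUT, Q. F. (1995). Exact computational analyses for adaptive designs. In *Adaptive Designs. IMS Lecture Notes Monogr. Ser.* **25** 223–237.

HAYRE, L. S. (1979). Two-population sequential tests with three hypotheses. *Biometrika* **66** 465–474.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

LIANG, A., MU, X. and SYRGKANIS, V. (2022). Dynamically aggregating diverse information. *Econometrica* **90** 47–80.

QIN, C. and RUSSO, D. (2024). Optimizing adaptive experiments: A unified approach to regret minimization and best-arm identification. arXiv:2402.10592.

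ROBBINS, H. and SIEGMUND, D. (1974). Sequential tests involving two populations. *J. Amer. Statist. Assoc.* **69** 132–139.

SIMONS, G. (1986). Bayes rules for a clinical-trials model with dichotomous responses. *Ann. Statist.* **14** 954–970.

SOKOLOVA, A., SOKOLOV, V. and POLSON, N. (2026). Some Bayesian perspectives on clinical trials. arXiv:2602.09208.

WALD, A. (1947). *Sequential Analysis.* Wiley, New York.

WANG, P.-A., ARIU, K. and PROUTIERE, A. (2024). On universally optimal algorithms for A/B testing. In *Proc. 41st International Conference on Machine Learning.* arXiv:2308.12000.

YU, Y. (2011). Structural properties of Bayesian bandits with exponential family distributions. arXiv:1103.3089.
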